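# ON THE SMOOTHNESS NEEDED FOR THE CONVERGENCE OF MOMENTS OF MAXIMUM LIKELIHOOD ESTIMATORS IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

SUMMARY. For regular i.i.d. models with a parameter of dimension $k\ge2$, we determine exactly which combinations of integrability of the score and modulus of continuity of the log-density make the maximum likelihood estimator efficient, with convergence of all moments. The criterion is that an explicit sum $\Gamma_n$ tend to zero. When it fails, there is an infinitely differentiable model in which the estimator is consistent but is asymptotically normal at no interior point, and the worst rate of convergence is $\{(1+\Gamma_n)/n\}^{1/2}$. Under finite Fisher information alone the critical modulus is about $1/\log\log(1/t)$ for $k\ge3$, and about $1/\log^*(1/t)$ for $k=2$. The underlying estimate of the likelihood function holds for dependent observations and also covers mixed normal limits.

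## 1. Introduction

For a real parameter, the asymptotic normality of the maximum likelihood estimator (MLE) follows from conditions in quadratic mean (LeCam, 1970), and little more is needed for the convergence of its moments (Ibragimov and Khasminskii, 1972–73). Jeganathan (1982) observed that these arguments are tied to dimension one. He expected the conclusions to be free of the dimension, and sought estimates of the continuity modulus of the likelihood which do not depend on it. He obtained them by assuming a bound for the expected supremum of the score, his condition (A.9).

The later theory also asks for more in several dimensions than in one. Ibragimov and Khasminskii (1981) use Kolmogorov's criterion, which in regular models calls for more than $k$ moments of the score; Dzhaparidze and Valkeila (1990) give a version for filtered experiments. The usual alternative is a Lipschitz condition on the log-density with a square integrable constant (van der Vaart, 1998, Theorem 5.39), or a bracketing condition (Huber, 1967; Wong and Shen, 1995). Spokoiny (2012) assumes exponential moments of the score, and Yoshida (2011, 2021) assumes moment bounds for suprema involving higher derivatives. These are sufficient conditions. They leave open how much is really needed, and whether the dimension belongs to the problem or only to the proofs.

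We answer both questions. Suppose that the score $\eta$ satisfies $\sup_\theta E_\theta\Phi(|\eta|)<\infty$, and that the log-density has modulus of continuity $O(\omega)$ in $\theta$. Put $r_1=1$ and

$$\int_1^{1/r_{l+1}}\Big(\frac t{\Phi(t)}\Big)^{1/(k-1)}dt=\frac1{r_l},\qquad \Gamma_n=\sum_{l=1}^n\omega\big(r_l/\sqrt n\big).\tag{1}$$

Once the equation has no solution, all further $r_l$ are set equal to zero. Our main result (Theorems 4 and 5) is the following.

*The MLE is efficient, with convergence of all moments, in every regular i.i.d. model of this class if and only if $\Gamma_n\to0$. Its error is always of order at most $\{(1+\Gamma_n)/n\}^{1/2}$, and this order cannot be improved.*

Take $\Phi(t)=t^2$, so that only bounded Fisher information is assumed, and let $k\ge3$. The modulus $(\log\log1/t)^{-\beta}$ then gives efficiency for $\beta>1$, while for $\beta<1$ the worst rate is $n^{-\beta/2}$. For $k=2$ the same is true with $\log\log$ replaced by $\log^*$, the number of logarithms needed to bring a number down to 1. Thus dimensions one, two and three behave differently. On the other hand, one very weak condition works in all dimensions. For instance, the Lipschitz condition may be replaced by a Hölder condition of any order $\alpha$ whose constant has a moment of order $2/\alpha$.

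The reason is that a single observation may have narrow peaks in $\theta$ which cost almost no information. Peaks of different observations can be stacked only by fitting each inside the preceding one, and $r_l$ is the width reached after $l$ such steps.

The proofs borrow three ideas. The integral in (1), the Sobolev inequality behind it and its radial extremals go back to Calderón (1951); see Talagrand (1990) for related results on random processes. The use of successive stopping times is that of Hoffmann-Jørgensen (1974). Chaining along very sparse scales, with an iterated logarithm as the result, is familiar for 1-stable processes (Marcus and Pisier, 1984). Examples of inconsistent MLEs are classical (Bahadur, 1958; LeCam, 1990), but in our examples the MLE is consistent.

Section 2 lists the assumptions. Section 3 contains the estimate of the likelihood function for dependent observations, and Section 4 applies it to moments. Section 5 proves necessity. It also gives a criterion, valid model by model, for the uniform convergence of the likelihood process.

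## 2. Assumptions

Let $k\ge2$, let $\Theta\subset R^k$ be compact and convex, and let the true value $\theta_0$ be an interior point. The conditional density of $X_j$ given the past, with respect to a $\sigma$-finite measure $\mu_j$, is $f_j(\theta)$. Write $\mu=\mu_1\times\dots\times\mu_n$, and $E_{\theta,j}$ for integration against $f_j(\theta)d\mu_j$ with the past fixed. The symbols $P$ and $E$ refer to $\theta_0$. For nonsingular matrices $\delta_n\to0$ put

$$\Omega_n=\{h:\theta_0+\delta_nh\in\Theta\},\qquad Z_n(h)=\prod_{j=1}^n\frac{f_j(\theta_0+\delta_nh)}{f_j(\theta_0)},\qquad \hat h_n=\delta_n^{-1}(\hat\theta_n-\theta_0),$$

where $\hat\theta_n$ is any measurable maximiser of the likelihood. We write osc for supremum minus infimum. The positive constants $c,C$ may change from line to line.

The function $\Phi$ is continuous on $[0,\infty)$, $\Phi(1)=1$, $\Phi(t)/t^2$ is nondecreasing, and $\Phi(2t)\le D\Phi(t)$ for some $D$. Then $\tilde\Phi(t)=\int_0^t\Phi(s)s^{-1}ds$ is convex and $\tilde\Phi\le\Phi\le C\tilde\Phi$. Set

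$$\psi(t)=(t/\Phi(t))^{1/(k-1)},\qquad\Psi(y)=\int_1^y\psi(t)\,dt,$$

so that $\Psi(1/r_{l+1})=1/r_l$. The function $\psi$ decreases, and $\psi(t)\le t^{-1/k}$ for $t\ge1$. Hence $1/r_{l+1}\ge1+1/r_l$ and $r_{l+1}\le(2r_l)^{k/(k-1)}$. It follows that for each $K$ there is an integer $d=d(k,K)$ with

$$r_l\le1/l\quad(l\ge1),\qquad r_{l+d-1}\le r_l^K\quad(l\ge4^k).\tag2$$

All $r_l$ are positive if $\Psi(\infty)=\infty$. Otherwise only finitely many are.

(B.1): $f_j(\theta)$ is jointly measurable, positive, and continuous in $\theta$. There are jointly measurable vectors $\eta_j(\theta)$ with $E_{\theta,j}\eta_j(\theta)=0$ for every $\theta$ and every past. For each Lipschitz path $\gamma$ in $\Theta$ and almost all observations, $\log f_j(\gamma(t))$ is absolutely continuous with derivative $\eta_j(\gamma(t))'\dot\gamma(t)$.

(B.2): For each $h$, $\log Z_n(h)-Q_n(h)\to0$ in probability, where $Q_n(h)=h'\Delta_n-\frac12h'T_nh$ with $T_n$ symmetric. Further $(\Delta_n,T_n)\Rightarrow(T^{1/2}\xi,T)$, where $T$ is a.s. positive definite and $\xi$ is a standard normal vector independent of $T$.

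With $h,g$ ranging over the points of $\Omega_n$ of norm at most $a$, and $\theta=\theta_0+\delta_nh$, define

$$V_n(a)=\sup_h\sum_{j=1}^nE_{\theta,j}\big[|\delta_n'\eta_j(\theta)|^2+\Phi(|\delta_n'\eta_j(\theta)|)\big],$$

$$w_n(a,t)=\max_{j\le n}\sup_{|h-g|\le t}\Big|\log\frac{f_j(\theta_0+\delta_nh)}{f_j(\theta_0+\delta_ng)}\Big|,\qquad W_n(a,R)=\sum_{l=1}^nw_n(a,R\wedge r_l).$$

We assume that $V_n(a)$, and the corresponding suprema of partial sums, are measurable. The supremum in $V_n$ stands outside the expectation, and $w_n$ involves one observation at a time.

(B.3): For all $a,\varepsilon>0$, $V_n(a)$ is bounded in probability and $\lim_{R\to0}\limsup_nP[W_n(a,R)>\varepsilon]=0$.

(B.4): For each $N$ there is a $K$ such that, for $a\ge2$ and $n\ge K$,
$$P[V_n(a)>a^K]+P[W_n(a,a^{-K})>K\log a]\le Ka^{-N}.$$

(B.5): For each $N$ there is a $C_N$ such that, for all large $n$ and all nonzero $h\in\Omega_n$, $P[Z_n(h)\ge|h|^{-N}]\le C_N|h|^{-N}$.

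*Remark*: (B.5) is Jeganathan's identifiability condition (A.10), while (B.3) and (B.4) take the place of his (A.8) and (A.9). Suppose $w_n(a,t)\le H_n(a)t^\alpha$ for some $\alpha>0$. By (2),

$$W_n(a,R)\le CR^{\alpha/2}H_n(a).\tag3$$

Thus (B.3) and (B.4) hold, in every dimension, as soon as $E[V_n(a)^\varepsilon+H_n(a)^\varepsilon]\le Ca^C$ for $a\ge1$, with $\Phi(t)=t^2$ and some $\varepsilon>0$.

For i.i.d. observations with density $f(x;\theta)$ we take $\delta_n=n^{-1/2}$ times the identity. Such a model is called *regular of class $\Phi$* if it is identifiable, satisfies (B.1), is differentiable in quadratic mean at interior points with score $\eta(\theta)$ and nonsingular information, and has $\sup_\theta E_\theta\Phi(|\eta(\theta)|)<\infty$. Then (B.2) holds (van der Vaart, 1998, Theorem 7.2). Also $V_n(a)$ is bounded by a constant, because $n\Phi(t/\sqrt n)\le\Phi(t)$.

A *modulus* is a nondecreasing function $\omega\not\equiv0$ with $\omega(0)=\omega(0+)=0$ and $\omega(t)/t$ nonincreasing. The model *has modulus $\omega$* if $|\log f(x;\theta)-\log f(x;\phi)|\le C\omega(|\theta-\phi|)$ for all $x,\theta,\phi$.

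## 3. Study of the likelihood function

All cubes below are closed. For $R$ a negative integral power of 2 and $a\ge\sqrt k$, let $\mathcal B(a,R)$ be the family of dyadic cubes of side $R$ which meet $\{|h|\le a\}$. These lie in $\{|h|\le2a\}$, and there are at most $(4a/R)^k$ of them.

**Theorem 1:** *Let (B.1) hold and $\Psi(\infty)=\infty$. There are constants $c_1,C_1,\kappa>0$, depending only on $k$ and $D$, with the following property. If $v\ge1$ and $R\le c_1v^{-\kappa}$, there is a random variable $Y\ge0$ with $EY\le C_1a^kR$ such that, a.s. on $\{V_n(2a)\le v\}$,*

$$\operatorname*{osc}_{B\cap\Omega_n}\log(Z_n\vee Y)\le C_1\big[W_n(2a,R)+R^{1/(2k)}\big]\quad\text{for all }B\in\mathcal B(a,R)\text{ meeting }\Omega_n.$$

The proof needs a reduction and two lemmas. Let $\Pi$ be the Euclidean projection on $\Omega_n$. It is 1-Lipschitz and fixes 0. For $|h|\le2a$ put

$$p_j(h)=f_j(\theta_0+\delta_n\Pi h),\qquad\zeta_j(h)=\delta_n'\eta_j(\theta_0+\delta_n\Pi h).$$

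From the first $j$ at which the supremum of the $j$th partial sum in $V_n(2a)$ exceeds $v$, replace $p_j(h)$ by $f_j(\theta_0)$ and $\zeta_j(h)$ by 0. This decision depends only on the past. So $p(h)=\prod_jp_j(h)$ is a probability density, $p(0)$ is the true density, and $p(h)/p(0)=Z_n(h)$ for $h\in\Omega_n$ on $\{V_n(2a)\le v\}$.

For a martingale $M$ with differences $d_j$ and predictable quadratic variation $\langle M\rangle$, Theorem 21.1 of Burkholder (1973) gives
$$E\Phi(\max_j|M_j|)\le CE\Phi(\langle M\rangle_n^{1/2})+C\sum_jE\Phi(|d_j|),$$
with $C$ depending only on $D$. Apply it coordinatewise under the density $p(h)$. For every $i$ we obtain

$$E_h\Big[\Phi\Big(\max_{j>i}|\zeta_{i+1}(h)+\dots+\zeta_j(h)|\Big)\Bigm|X_1,\dots,X_i\Big]\le C\Phi(\sqrt v).\tag4$$

**Lemma 1:** *Let $B$ be a cube of side $R$, divided into cells of side $\rho$, and let $G$ be the set of their vertices. Let $p(h)>0$ and $\sigma(h)\ge0$, $h\in B$, be jointly measurable functions on a $\sigma$-finite measure space, with $\int p(h)\Phi(\sigma(h))d\nu\le A$ for all $h$. Suppose that, almost everywhere, $\log p$ is absolutely continuous on each edge of each cell, with derivative at most $\sigma$ in absolute value. Then, for $C_0R\le u\le1$,*

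$$\int\max_Gp\;1\{\operatorname*{osc}_G\log p>u\}\,d\nu\le CA\Big(\frac Ru\Big)^k\Big[\Psi\Big(\frac1\rho\Big)-\Psi\Big(\frac u{C_0R}\Big)\Big]_+^{k-1},\tag5$$

*where $C_0$ and $C$ depend only on $k$.*

*Proof*: Fix a sample point at which the oscillation exceeds $u$. Put $M=\max_Gp$, and let $g$ be $\log(p/M)$ truncated to $[-1,0]$. For an edge $e$, let $\varphi_e\le1/\rho$ be the absolute increment of $g$ along $e$, divided by $\rho$. On each cell let $\varphi$ be the largest $\varphi_e$ among its edges. The multilinear interpolant $\bar g$ of $g|_G$ has oscillation at least $u$, and $|\nabla\bar g|\le\sqrt k\,\varphi$.

The difference between $\bar g(y)$ and the mean of $\bar g$ over $B$ is at most $C\int_B|y-z|^{1-k}|\nabla\bar g(z)|dz$ (Gilbarg and Trudinger, 1983, Lemma 7.16). Moreover $\int_F|y-z|^{1-k}dz\le C|F|^{1/k}$, where $|F|$ is Lebesgue measure. Therefore, for a suitable $C_0$,

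$$u\le\frac{C_0}2\int_0^{1/\rho}|\{\varphi>t\}|^{1/k}dt.$$

The range $t\le t_0=u/(C_0R)$ contributes at most $u/2$ to the right side. Hence $t_0<1/\rho$, and Hölder's inequality on the remaining range gives

$$u^k\le C[\Psi(1/\rho)-\Psi(t_0)]^{k-1}\int_0^\infty|\{\varphi>t\}|\frac{\Phi(t)}t\,dt.$$

The last integral equals $\int_B\tilde\Phi(\varphi)$, which is at most $C\rho^k\sum_e\tilde\Phi(\varphi_e)$. Along an edge, the derivative of $g$ is bounded by $\sigma$ and vanishes where $p<M/3$. By Jensen's inequality,
$$M\tilde\Phi(\varphi_e)\le3\rho^{-1}\int_ep\,\Phi(\sigma).$$
The right side has $\nu$-integral at most $3A$, and there are at most $C(R/\rho)^k$ edges. This proves (5). ∎

Suppose $p$ is continuous in $h$ and the hypotheses hold for every dyadic subdivision. By monotone convergence, (5) then holds with $G$ replaced by $B$ and $\Psi(1/\rho)$ by $\Psi(\infty)$.

When $\Psi(\infty)=\infty$, the bound (5) is too weak to be summed over all cubes. The next lemma raises it to any power, at the cost of the oscillations of a few observations.

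**Lemma 2:** *Let $p=\prod p_j$ be the density constructed above, let $B\subset\{|h|\le2a\}$, and let $G,u$ be as in Lemma 1. Let $q$ be the right side of (5), with $A$ the bound in (4). If $q\le\frac12$, then for each integer $J\ge1$ there is an event $F$ such that $\int_F\max_Gp\,d\mu\le6q^J$ and, outside $F$,*

$$\operatorname*{osc}_G\log p\le J\big[u+\max_j\operatorname*{osc}_G\log p_j\big].$$

*Proof*: Write $p_{i,j}=p_{i+1}\cdots p_j$. Starting from time $i$, stop at the first $j=\tau\le n$ with $\operatorname{osc}_G\log p_{i,j}>u$, and then start afresh.

Fix the past up to time $i$. Consider the disjoint union over $j$ of the sets $\{\tau=j\}$, the $j$th set carrying the measure $\mu_{i+1}\times\dots\times\mu_j$. Apply Lemma 1 on this space, with $p=p_{i,j}$ and $\sigma=|\zeta_{i+1}+\dots+\zeta_j|$. By (B.1) and (4), for almost every past,

$$\sum_{j>i}\int_{\{\tau=j\}}\max_Gp_{i,j}\,d\mu_{i+1}\cdots d\mu_j\le q.\tag6$$

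Let $I_m(i)$ be the integral of $\max_Gp_{i,n}$, with respect to $\mu_{i+1}\times\dots\times\mu_n$, over the set where the procedure started at $i$ stops exactly $m$ times. If it never stops, then $\max_Gp_{i,n}\le3p_{i,n}(h)$ for any fixed $h\in G$. So $I_0(i)\le3$. Since $\max_Gp_{i,n}\le\max_Gp_{i,j}\max_Gp_{j,n}$, induction and (6) give $I_m(i)\le3q^m$.

Let $F$ be the event of at least $J$ stops when starting from 0. The bound on its integral follows by summation. Outside $F$, the sample splits into fewer than $J$ observations at which a stop occurs, and at most $J$ blocks, each of oscillation at most $u$. ∎

*Proof of Theorem 1*: Let $\rho_l$ be the largest power of 2 not exceeding $R\wedge r_l$, so that $\rho_1=R$. Consider an $l<n$ with $\rho_{l+1}<\rho_l$. Then $\rho_{l+1}>r_{l+1}/2$. By concavity $\Psi(2y)\le3\Psi(y)$ for $y\ge2$, and so $\Psi(1/\rho_{l+1})\le3/\rho_l$.

Apply Lemma 2 to every dyadic cube of side $\rho_l$ contained in a member of $\mathcal B(a,R)$, with cells of side $\rho_{l+1}$, $u=\rho_l^{1/(2k)}$ and $J=4k+4$. As $\Phi$ grows at most polynomially, suitable $c_1$ and $\kappa$ ensure that $u\ge C_0\rho_l$ and

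$$q\le C\Phi(\sqrt v)\rho_l^{1/2}\le\rho_l^{1/4}\le\tfrac12.$$

Let $Y_0$ be the sum of the variables $1_F\max_Gp$ over all these $l$ and all these cubes, and put $Y=Y_0/p(0)$. The sides which occur are distinct powers of 2. Hence

$$EY=\int Y_0\,d\mu\le\sum(4a/\rho_l)^k\,6\rho_l^{k+1}\le Ca^kR.$$

Given $h\in B\in\mathcal B(a,R)$, choose nested dyadic cubes $B=B_1\supset\dots\supset B_n$ of sides $\rho_l$ which contain $h$. Let $h_l$ be the lowest corner of $B_l$. If $\rho_{l+1}=\rho_l$, then $h_{l+1}=h_l$. Otherwise both points lie in the grid $G$ of $B_l$. On the corresponding event $F$, both $p(h_l)$ and $p(h_{l+1})$ are at most $Y_0$; outside $F$, Lemma 2 applies. In either case, as $w_n(2a,\cdot)$ is subadditive,

$$\Big|\log\frac{p(h_{l+1})\vee Y_0}{p(h_l)\vee Y_0}\Big|\le J\big[\rho_l^{1/(2k)}+k\,w_n(2a,\rho_l)\big].$$

Finally, $|\log p(h)-\log p(h_n)|\le nk\,w_n(2a,\rho_n)\le kW_n(2a,R)$. The point $h_1$ depends only on $B$, so adding these bounds proves the theorem. ∎

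**Theorem 2:** *Under (B.1)–(B.3), for every $a$,*

$$\sup_{|h|\le a}|\log Z_n(h)-Q_n(h)|\to0\quad\text{in probability}.\tag7$$

*If $\Psi(\infty)<\infty$, the condition on $W_n$ may be omitted.*

*Proof*: Fix $a\ge\sqrt k$ and $0<\varepsilon<1$, and take $n$ large. Choose $v$ and $b$ so that, with probability at least $1-\varepsilon$, we have $V_n(2a)\le v$ and both $|Q_n|$ and $|\nabla Q_n|$ are at most $b$ on $\{|h|\le2a\}$.

For small $R$ and large $n$ there is a $Y\ge0$ such that, with probability at least $1-2\varepsilon$, $\operatorname{osc}_B\log(Z_n\vee Y)\le\varepsilon$ for all $B\in\mathcal B(a,R)$, and $EY\to0$ as $R\to0$, uniformly in $n$. If $\Psi(\infty)=\infty$, this follows from Theorem 1 and (B.3). If $\Psi(\infty)<\infty$, take
$$Y=p(0)^{-1}\sum_B\sup_Bp\;1\{\operatorname*{osc}_B\log p>\varepsilon\}.$$
By Lemma 1, $EY\le C\Phi(\sqrt v)(a/\varepsilon)^k[\Psi(\infty)-\Psi(\varepsilon/(C_0R))]^{k-1}$, which tends to zero with $R$.

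Fix $R$ so small that also $\sqrt k\,bR\le\varepsilon$ and $P[Y\ge e^{-b-2}]\le\varepsilon$. By (B.2), $|\log Z_n-Q_n|\le\varepsilon$ at the corners of the finitely many cubes, with probability tending to one. When all the favourable events occur, $Z_n\vee Y>e^{-b-2}>Y$ on every cube. Then $Z_n\vee Y=Z_n$, and $|\log Z_n-Q_n|\le3\varepsilon$ on $\{|h|\le a\}$. ∎

## 4. Convergence of moments

Call the MLE *fully efficient* if $\hat h_n-T_n^{-1}\Delta_n\to0$ in probability, $2\log Z_n(\hat h_n)\Rightarrow\chi^2_k$, and

$$\lim_{n\to\infty}E|\hat h_n|^m=E|T^{-1/2}\xi|^m<\infty\quad\text{for every }m>0.$$

Put $S_a=\{h\in\Omega_n:a/2\le|h|\le a\}$. Given (B.2) and (7), full efficiency follows if, for each $N$,

$$P[\hat h_n\in S_a]\le C_Na^{-N}\quad\text{for all large }a\text{ and }n.\tag8$$

Indeed, summing (8) over dyadic $a$ gives tightness of $\hat h_n$ and uniform integrability of its powers. Then (7) gives $Q_n(\hat h_n)\ge\max Q_n-o_P(1)$, from which the three assertions follow.

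**(a) Dependent observations.**

**Theorem 3:** *Let (B.1)–(B.5) hold for some $\Phi$ with $\Psi(\infty)=\infty$, for instance $\Phi(t)=t^2$. Then the MLE is fully efficient.*

*Proof*: Given $N$, take $K$ from (B.4). Apply Theorem 1 with $v=(2a)^K$ and $a^{-K'}/2<R\le a^{-K'}$, where $K'$ is large. Outside an event of probability at most $Ka^{-N}$, the oscillations in that theorem are at most $K_1\log a$, with $K_1$ independent of $K'$.

Choose a point $h_B\in B\cap S_a$ in each cube which meets $S_a$. Since $Z_n(\hat h_n)\ge1$, the event $\hat h_n\in S_a$ then forces $Y\ge a^{-K_1}$, or $Z_n(h_B)\ge a^{-K_1}$ for some $B$. The first has probability at most $Ca^{k+K_1-K'}$, which is $O(a^{-N})$ for large $K'$. The second involves at most $Ca^{k(1+K')}$ points. It has probability $O(a^{-N})$ by (B.5), used with an exponent larger than $K_1+N+k(1+K')$. This proves (8), and Theorem 2 gives (7). ∎

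**(b) Independent and identically distributed observations.**

**Theorem 4:** *Consider a regular model of class $\Phi$. If it has modulus $\omega$, there are constants $c,C$ such that*

$$P[|\hat h_n|\ge a]\le Ce^{-ca^2}\quad\text{for all }n\text{ and all }a>0\text{ with }a^2\ge C(1+\Gamma_n).\tag9$$

*The MLE is fully efficient in each of the following cases.*

(i) *The model has modulus $\omega$, and $\Gamma_n\to0$.*

(ii) *$|\log f(x;\theta)-\log f(x;\phi)|\le M(x)|\theta-\phi|^\alpha$ for some $0<\alpha\le1$, with $EM^{2/\alpha}<\infty$.*

(iii) *$\Psi(\infty)<\infty$, with no assumption on the modulus.*

*Proof*: The Hellinger distance from $\theta_0$ is at least $c|\theta-\theta_0|$. Near $\theta_0$ this follows from differentiability in quadratic mean; elsewhere it follows from continuity, identifiability and compactness. So there is a $c_0>0$ such that the likelihood ratio $Z$ of any subsample of size at least $n/3$ satisfies

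$$EZ^{1/2}(h)\le e^{-c_0a^2},\qquad h\in S_a.\tag{10}$$

Let $a$ be large, and let $R$ be the largest power of 2 not exceeding $\exp(-c_0a^2/(4k))$. Choose points $h_B\in B\cap S_a$ as before.

Suppose first that $\Psi(\infty)=\infty$. By (10),
$$P[\max_BZ_n(h_B)>e^{-c_0a^2}]\le Ca^ke^{-c_0a^2/4}.$$
Apply Theorem 1 with a constant $v$. We have $P[Y>R^{1/2}]\le Ca^kR^{1/2}$. Outside these two events, $\hat h_n\in S_a$ implies $\frac12\log(1/R)\le C_1[W_n(2a,R)+1]$. Thus

$$P[\hat h_n\in S_a]\le Ce^{-ca^2}+P[W_n(2a,R)\ge ca^2].\tag{11}$$

If the model has modulus $\omega$, then $W_n\le C\Gamma_n$ for all values of its arguments. So (11) gives (9), and together with Theorem 2 it gives case (i). In case (ii) we may take $\Phi(t)=t^2$. Then (3) holds with $H_n=n^{-\alpha/2}\max_jM(X_j)$, and $EH_n^{2/\alpha}\le EM^{2/\alpha}$. This gives (B.3), and bounds the last term of (11) by $CR$.

Now let $\Psi(\infty)<\infty$. As $\Theta$ is bounded we may assume $n\ge2$. Theorem 2 gives (7). Split the sample into two parts of size at least $n/3$, with likelihood ratios $Z^{(1)},Z^{(2)}$, and let $\sigma_1,\sigma_2$ be the norms of the corresponding sums of the $\zeta_j$. Put

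$$F_B=\{Z^{(1)}(h_B)\le\tfrac12,\ Z^{(2)}(h_B)\le\tfrac12\}.$$

By (10), $\sum_BP(F_B^c)\le Ce^{-ca^2}$. Under $p(h_B)$, the event $Z^{(i)}(h_B)\le\frac12$ has probability at most $E[Z^{(i)}(h_B)^{1/2}]\le CR$. Under $p(h)$, $h\in B$, its probability is also at most $CR$, because bounded information makes $h\mapsto p(h)$ Lipschitz in $L^1(\mu)$.

Since $\Phi(\sigma_1+\sigma_2)\le D\Phi(\sigma_1)+D\Phi(\sigma_2)$, independence of the two parts and (4) give

$$\int_{F_B}p(h)\,\Phi(\sigma_1(h)+\sigma_2(h))\,d\mu\le CR,\qquad h\in B.$$

On $F_B\cap\{\hat h_n\in B\}$ we have $\sup_Bp\ge p(0)\ge4p(h_B)$. Lemma 1, with $u=1$ and $\mu$ restricted to $F_B$, bounds the probability of this event by $CR^{k+1}$. Summing over $B$ gives $P[\hat h_n\in S_a]\le Ce^{-ca^2}$. This proves case (iii), and also (9) and case (i) when $\Psi(\infty)<\infty$. ∎

## 5. Discussion of the assumptions and some examples

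**(a) Necessity of the condition on $\Gamma_n$.** Since $\Gamma_n/n\to0$, the MLE is consistent in every regular model which has a modulus. The next theorem shows that neither case (i) of Theorem 4 nor the rate in (9) can be improved.

**Theorem 5:** *Let $\Phi$ and $\omega$ be such that $\Gamma_n$ does not tend to zero. There is a regular model of class $\Phi$ on $\Theta=[0,1]^k$, with modulus $\omega$, continuous Fisher information and $f(x;\cdot)$ infinitely differentiable for every $x$, in which $\hat h_n$ has an absolutely continuous limit law at no interior $\theta_0$.*

*If $\Gamma_n$ is unbounded and $0\le b_n=o(\Gamma_n)$, the model can be chosen so that, for almost every $\theta_0$, the sequence $|\hat h_n|^2/(1+b_n)$ is not bounded in probability.*

The hypothesis forces $\Psi(\infty)=\infty$. Choose $K\ge8$ with $\Phi(t)\le t^{K/4}$ for $t\ge2$, and take $d$ from (2). We begin by constructing the peaks.

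**Lemma 3:** *For all large $l$ there is a $C^\infty$ function $\beta_l:R^k\to[0,1]$, periodic under the lattice $k^{-1/2}r_l\mathbb Z^k$, with the following properties.*

(i) *$\beta_l=1$ within distance $r_{l+d}$ of the lattice, and $|\nabla\beta_l|\le1/r_{l+d}$.*

(ii) *The support of $\beta_l$ fills a fraction at most $r_l$ of a period cell.*

(iii) *The mean of $\Phi(|\nabla\beta_l|)$ over a period cell is at most 1.*

*Proof*: Put $y=1/r_{l+d}$ and $\lambda=3/\Psi(y)=3r_{l+d-1}\le3r_l^3$. The function

$$\beta(x)=\int_1^y(\lambda\psi(t)-|x|)_+\,dt$$

equals 3 at the origin, is $y$-Lipschitz, and vanishes for $|x|\ge\lambda$. For $t\ge1$, its gradient exceeds $t$ in norm only where $|x|<\lambda\psi(t)$. Since $\psi(t)^k\Phi(t)/t=\psi(t)$,

$$\int\tilde\Phi(|\nabla\beta|)\,dx\le C\lambda^k(1+\Psi(y))\le Cr_l^{3(k-1)}.$$

Convolve $\beta\wedge1$ with a smooth probability kernel supported in $\{|x|\le1/y\}$. By convexity the integral does not increase. The result equals 1 for $|x|\le1/y$ and vanishes for $|x|\ge4r_l^3$. Extend it periodically. The fraction in (ii) is $O(r_l^{2k})$, and the mean in (iii) is $O(r_l^{2k-3})$. ∎

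*Proof of Theorem 5*: **Choice of scales.** Let $l(m)$ be the least $l$ with $r_l\le m^{-1/2}$, and put

$$\Gamma_m^*=\sum_{l=l(m)}^{l(m)+m-1}\omega(r_l).$$

Write $L=l(m)$. Then $\Gamma_m\le L\omega(r_{L-1})+\Gamma_m^*$. For large $m$, let $j=\lfloor L/2\rfloor$ and $m'=\lfloor r_j^{-2}\rfloor$. We have $l(m')\le j$ and $L-1\le j^2\le m'<m$. So $\Gamma^*_{m'}$ contains all the terms with $j\le l<L$, and

$$\Gamma_m\le\Gamma_m^*+2\Gamma^*_{m'},\qquad m'<m,\quad m'\to\infty.\tag{12}$$

Hence there is a $c_2>0$ with $\Gamma_m^*\ge c_2$ for infinitely many $m$.

We choose $m_1,m_2,\dots$ successively among these $m$, each as large as the argument below requires. Set

$$n_s=s2^sm_s,\qquad l_{si}=l(m_s)+id,\qquad a_{si}=\omega(r_{l_{si}+d}),\qquad g_s=\sum_{i=1}^{m_s}a_{si}.$$

For large $m_s$ we have $a_{si}\le\frac12$ and $n_s\le m_s^2$. By (2),

$$r_{l_{si}}\le n_s^{-K/4}\le\min\{n_s^{-2},1/\Phi(n_s)\}.\tag{13}$$

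By monotonicity, $dg_s\ge\Gamma^*_{m_s}-2d\,\omega(m_s^{-1/2})\ge\Gamma^*_{m_s}/2$. So $g_s$ is bounded away from zero.

If $\Gamma_n$ is unbounded, then so is $\Gamma^*_m$, and we take each $m_s$ at a record value of $\Gamma^*$. Since $\Gamma_n/n$ is nonincreasing, (12) gives $\Gamma_{n_s}\le3s2^s\Gamma^*_{m_s}$. For large $m_s$ we therefore have

$$g_s\ge s(1+b_{n_s}).\tag{14}$$

Put $t_s=c_3(g_s/n_s)^{1/2}$, where $c_3$ is fixed below. For large $m_s$ the number $t_s$ is as small as we please, and exceeds $4/n_s$. Let $\chi_s:R^k\to[0,1]$ be smooth with $|\nabla\chi_s|\le Cn_s$, equal to 1 within distance $1/n_s$ of $t_s\mathbb Z^k$, and equal to 0 beyond distance $2/n_s$.

**The model.** An observation consists of two independent parts. The first is a vector $x\in\{-1,1\}^k$ with probability proportional to $e^{\theta'x}$. The second is a label $(s,i)$, with $s\ge1$ and $1\le i\le m_s$, of probability $2^{-s}/m_s$, together with a point $u\in[0,1]^k$ of conditional density

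$$1+a_{si}\chi_s(\theta)\big[\beta_l(\theta-k^{-1/2}r_lu)-\bar\beta_l\big],\qquad l=l_{si}.\tag{15}$$

Here $\bar\beta_l\le r_l$ is the mean of $\beta_l$. The density (15) is smooth in $\theta$ and lies in $[\frac12,\frac32]$. Its score has norm at most
$$|\nabla\beta_l|+Cn_s(1\{\beta_l>0\}+r_l).$$
By Lemma 3 and (13), the expected value of $\Phi$ of this norm is bounded, uniformly in $\theta,s,i$, the $m_s$ and $c_3$.

The Fisher information is thus a uniformly convergent series of continuous terms, and its eigenvalues are bounded by a fixed $C_2$. Smoothness and continuous information imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). The vector $x$ supplies identifiability and nonsingularity. So the model is regular of class $\Phi$. Fix $c_3^2=1/(8k^2C_2)$.

Write $r=r_{l+d}\le1/n_s$. When $\theta$ moves a distance $t$, the logarithm of (15) changes by at most $C\omega(r)\min(1,t/r)\le C\omega(t)$. The log-probability of $x$ is Lipschitz in $\theta$, and $t\le C\omega(t)$ for $t\le\sqrt k$. Hence the model has modulus $\omega$.

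**The MLE at sample size $n=n_s$.** Write the log-likelihood, up to a constant, as $\Lambda^-+\Lambda_s+\Lambda^+$. Here $\Lambda_s$ collects the terms (15) whose label has first entry $s$, and $\Lambda^+$ those with a larger first entry. Taking the later $m_{s'}$ large ensures that $|\Lambda^+|\le1/s$ everywhere.

The remaining term $\Lambda^-$ is the log-likelihood of a model which is fixed before $m_s$ is chosen. That model is identifiable, its log-density has bounded derivatives of every order, and its information is at most $C_2$. Consistency and the law of large numbers hold in it uniformly in $\theta_0$. We may therefore choose $m_s$ so that the following has probability at least $1-1/s$, whenever $\theta_0$ is at distance at least $1/s$ from the boundary: $\Lambda^-$ has a maximiser $\tilde\theta$, the ball of radius $kt_s$ about $\tilde\theta$ lies in $\Theta$, and the Hessian of $\Lambda^-$ has norm at most $2C_2n$ on this ball. On the ball we then have

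$$\Lambda^-\ge\max\Lambda^--C_2nk^2t_s^2=\max\Lambda^--g_s/8.\tag{16}$$

Each label $(s,i)$ is absent from the sample with probability at most $e^{-s}$. By Markov's inequality, with probability at least $1-2e^{-s}$ the indices $i_1<i_2<\dots$ which are present satisfy $\sum_ja_{si_j}\ge g_s/2$. Choose one observation for each of these indices.

Let $z_0$ be a point of $t_s\mathbb Z^k$ nearest to $\tilde\theta$. The centres of the peaks of the $j$th chosen observation form a translate of $k^{-1/2}r_{l_{si_j}}\mathbb Z^k$. Let $z_j$ be the centre nearest to $z_{j-1}$, so that $|z_j-z_{j-1}|\le r_{l_{si_j}}/2$. Call the last of these points $\theta^*$. Since $r_{l+d}\le r_l/2$,

$$|\theta^*-z_j|\le r_{l_{si_j}+d}\quad(j\ge1),\qquad|\theta^*-z_0|\le1/n.$$

Thus $\chi_s(\theta^*)=1$, the bound (16) holds at $\theta^*$, and $\theta^*$ lies on the flat top of a peak of every chosen observation. The $j$th chosen observation contributes at least $a_{si_j}/2$ to $\Lambda_s(\theta^*)$. By (13), every other observation contributes at least $-n^{-2}$. So the log-likelihood at $\theta^*$ is at least
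$$\max\Lambda^-+g_s/8-1/n-1/s.$$
Wherever $\chi_s=0$ it is at most $\max\Lambda^-+1/s$. Consequently, for every interior $\theta_0$,

$$P\big[\operatorname{dist}(\hat\theta_{n_s},t_s\mathbb Z^k)\le2/n_s\big]\to1.\tag{17}$$

**Conclusion.** By (17), $\hat h_{n_s}$ lies within $o_P(1)$ of a nonrandom translate of a lattice whose spacing $c_3g_s^{1/2}$ is bounded below. Along a further subsequence these translates converge locally to a locally finite set, which must carry any limit law. This proves the first assertion.

For the second, the set of $\theta_0\in\Theta$ at distance at least $\varepsilon t_s$ from $t_s\mathbb Z^k$ has measure at least $1-C\varepsilon^k$. So has the set of $\theta_0$ for which this happens infinitely often. Hence, for almost every $\theta_0$, there are an $\varepsilon>0$ and a subsequence along which $|\hat h_{n_s}|^2\ge\varepsilon^2c_3^2g_s/4$ with probability tending to one. Now use (14). ∎

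**(b) A criterion for individual models.** Theorem 5 concerns classes of models. If the score has slightly more than two moments, the conclusion (7) can be characterised model by model. The criterion does not involve the dimension.

**Theorem 6:** *Consider a regular model of class $t^{2+\varepsilon}$ in which $|\log f(x;\theta)-\log f(x;\phi)|\le M(x)|\theta-\phi|^\alpha$ and $EM^\varepsilon<\infty$, for some $\alpha,\varepsilon>0$. Then (7) holds for every $a$ if and only if, for every $y>0$,*

$$P\Big[\sup_{|t|\le\delta}\Big|\log\frac{f(X_1;\theta_0+t)}{f(X_1;\theta_0)}\Big|>y\Big]=o(\delta^2)\quad\text{as }\delta\to0.\tag{18}$$

*Proof*: Assume (18). Then $w_n(a,1)\to0$ in probability. The constants of Theorem 1 depend only on $k$ and $D$. We may therefore use it, and the proof of Theorem 2, with

$$\Phi_n(t)=t^2\min\{(1\vee t)^{k-1},n^{\varepsilon/2}\},\qquad D=2^{k+1}.$$

Since $\Phi_n(t)\le t^2+n^{\varepsilon/2}t^{2+\varepsilon}$, the quantity $V_n(a)$ stays bounded. The corresponding $\Psi_n$ is unbounded, and it is at most $k-1$ at the point $n^{\varepsilon/(2k-2)}$. As $1/r_k\ge k$, we get $r_{k+1}\le n^{-\varepsilon/(2k-2)}$. By (2), for any $K$ there is an $l^*$, independent of $n$, with $r_{l^*}\le n^{-K}$. Hence
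$$W_n(a,1)\le l^*w_n(a,1)+n^{1-K\alpha}\max_jM(X_j).$$
For large $K$ this tends to zero in probability, and (7) follows.

Conversely, assume (7). Consider the i.i.d. random elements
$$g_j(h)=\log\frac{f(X_j;\theta_0+h/\sqrt n)}{f(X_j;\theta_0)}-\frac{h'\eta_j(\theta_0)}{\sqrt n}$$
of the space of continuous functions on $\{|h|\le1\}$, with the supremum norm, and let $\tilde g_j$ be independent copies. By (7), $\|\sum_j(g_j-\tilde g_j)\|\to0$ in probability. Lévy's inequality for symmetric summands gives
$$P[\max_j\|g_j-\tilde g_j\|>y]\le2P\Big[\Big\|\sum_j(g_j-\tilde g_j)\Big\|>y\Big].$$
Thus $nP[\|g_1-\tilde g_1\|>y]\to0$. Since $\|\tilde g_1\|\to0$ in probability, independence gives $nP[\|g_1\|>2y]\to0$. Finally $nP[|\eta_1(\theta_0)|>y\sqrt n]\to0$, and (18) follows. ∎

**(c) Examples.** Let $\Phi(t)=t^p$, and for $\beta>0$ let $\omega$ be a modulus comparable near zero to the function shown.

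| Moments of the score | Scales given by (1) | $\omega(t)$ |
|---|---|---|
| $2\le p<k$ | $\log\log(1/r_l)\asymp l$ | $(\log\log1/t)^{-\beta}$ |
| $p=k$ | $1/r_{l+1}=\exp(1/r_l)$ | $(\log^*1/t)^{-\beta}$ |

The $l$th term of $\Gamma_n$ is of order $(l\vee\log\log n)^{-\beta}$ in the first row, and $(l\vee\log^*n)^{-\beta}$ in the second. In both rows, Theorems 4 and 5 give the following.

- For $\beta>1$, $\Gamma_n\to0$ and the MLE is fully efficient.
- For $\beta=1$, $\Gamma_n\asymp\log n$ and the worst rate is $(n^{-1}\log n)^{1/2}$.
- For $\beta<1$, $\Gamma_n\asymp n^{1-\beta}$ and the worst rate is $n^{-\beta/2}$.

Whenever $\Psi(\infty)=\infty$, a sufficiently slowly decreasing modulus makes $\Gamma_n$ unbounded. So integrability of the score alone guarantees efficiency exactly when $\Psi(\infty)<\infty$. For $\Phi(t)=t^k\log^\gamma(e-1+t)$ with $\gamma\ge0$, this means $\gamma>k-1$. The requirement of more than $k$ moments in Ibragimov and Khasminskii (1981) can therefore be weakened to this logarithmic condition, but $k$ moments are not enough.
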